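# A Sharp Threshold for Perfect Simulation under Connectivity Constraints in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Kendall and Thönnes asked for perfect simulation of Boolean models conditioned on connectivity. We consider constraints requiring any number of given pairs of points in a square window to be connected, and show for two planar models that the difficulty changes exactly at the percolation threshold. When the grains are the edges of the square lattice, each present with rational probability $p$, perfect simulation takes expected polynomial time for every $p\ge 1/2$, critical point included. For every $p<1/2$ even approximate simulation is NP-hard. The same dichotomy holds for approximating the reliability of a square grid with an arbitrary set of terminals. For Poisson unit discs of intensity $\lambda>\lambda_c$ we give a polynomial-time algorithm based on Coupling from the Past, provided that the conditioning points are separated by a constant depending on $\lambda$. For $\lambda<\lambda_c$ the problem is NP-hard under any fixed separation.

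**Keywords:** CONDITIONAL BOOLEAN MODEL, CONNECTIVITY, COUPLING FROM THE PAST, NETWORK RELIABILITY, PERCOLATION, PERFECT SIMULATION, STEINER TREE

## 1 Introduction

This paper studies when a planar Boolean model can be simulated exactly and efficiently, given that certain points are connected.

Data of this kind arise in geology, where a tracer test or well test shows that two locations communicate [1, 2]. Lantuéjoul [1] simulates conditional Boolean models by a birth-and-death process in which transitions violating the data are suppressed. Kendall and Thönnes [3] combined this process with *Coupling from the Past* (CFTP) [4] to obtain perfect samples when the data say that finitely many points are covered. They closed by asking for the same under connectivity constraints, a problem which they judged "probably very hard".

There are two obstacles. Whether a grain may die depends on grains arbitrarily far away. Moreover the data may be exponentially unlikely, at any intensity. This rules out rejection sampling, and also the general mixing bounds for increasing events of non-negligible probability [5, 6].

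On graphs, the probability that given *terminals* are connected is called the network reliability. It can be approximated in polynomial time when all vertices are terminals, by work of Guo and Jerrum [7], and when there are two terminals, by recent work of Feng, Fu and Guo [8] (see also [9]). For arbitrary terminal sets in arbitrary graphs the problem contains the Steiner tree problem. None of this settles the case of a homogeneous medium in which only the conditioning points can be chosen.

We show that in the plane this case is governed by the percolation threshold. The picture resembles that for the hard-core model on graphs of bounded degree, where a physical phase transition also marks the limit of efficient computation [10, 11].

Section 2 states the results. Section 3 treats lattice grains at and above criticality, and Section 4 develops CFTP for supercritical discs. Section 5 proves hardness below criticality for both models. Section 6 lists what remains open.

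## 2 Conditional Boolean models

### 2.1 Two models

Fix the window $W=[0,n]^2$, where $n\geq2$ is an integer.

In the *segment model* the grains are the edges of $\mathbb Z^2$ in $W$, each present independently with probability $p\in(0,1)$. This is bond percolation, viewed as a Boolean model with germs at the midpoints of edges. Its critical value is $1/2$ [12].

In the *disc model* the grains are closed discs of radius 1, whose germs form a Poisson process of intensity $\lambda>0$. Only germs in $W^+=[-1,n+1]^2$ matter. We write $\lambda_c$ for the critical intensity [13].

Let $\Xi$ be the part of $W$ covered by grains, and write $a\leftrightarrow b$ if a path in $\Xi$ joins $a$ to $b$. The *data* are a set $\mathcal C$ of $k\ge 1$ points of $W$ (lattice points in the segment model) and a list $\mathcal D$ of pairs from $\mathcal C$. The target distribution is
$$\pi=\mathbb P(\,\cdot\mid E),\qquad E=\{a\leftrightarrow b\text{ for all }(a,b)\in\mathcal D\}.$$
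A pair $(a,a)$ gives the covering condition of [3]. We call $\mathcal C$ *$L$-separated* if its points are at mutual distance at least $L$ in the supremum norm. Polynomial time means time polynomial in $n$.

### 2.2 Results

For segments, the conditional birth-and-death chain picks an edge uniformly and makes it present with probability $p$. Otherwise it makes the edge absent, unless that would violate $E$.

**Theorem 2.1** *There is an absolute constant $B$ such that, in the segment model with $p\ge1/2$ and arbitrary data, this chain has spectral gap at least $n^{-B}$. For each rational $p\ge 1/2$, a perfect sample from $\pi$ can be drawn in expected polynomial time, and $\mathbb P(E)$ has a fully polynomial randomised approximation scheme.*

**Theorem 2.2** *For every $\lambda>\lambda_c$ there is $L=L(\lambda)$ such that, in the disc model with $L$-separated $\mathcal C$ and arbitrary $\mathcal D$, Algorithm 4.4 returns a perfect sample from $\pi$. It makes an expected number $O(\log(k+1))$ of sweeps of the window. Its expected running time is polynomial, if operations on real numbers and random draws have unit cost.*

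**Theorem 2.3** *Fix $L\ge1$, and either the segment model with $p<1/2$ or the disc model with $\lambda<\lambda_c$. Let the input be $n$ and an $L$-separated set $\mathcal C\subset\mathbb Z^2\cap W$, and let $E$ require all of $\mathcal C$ to be connected. Unless $\mathrm{NP}=\mathrm{RP}$, no randomised algorithm with polynomial expected running time can*

*(a) sample within total variation distance $1/2$ of $\pi$, or*

*(b) estimate $\mathbb P(E)$ within a factor 2 with probability $3/4$.*

For discs, (a) refers to the law of the germs truncated to $n^3$ binary places.

We use the Harris–FKG and van den Berg–Kesten (BK) inequalities freely; see [12] for segments and [13, 14] for discs. The letters $c$ and $K$ denote positive constants which may change from line to line.

## 3 Exact simulation of the segment model

Throughout this section $q=1-p\le1/2$. We combine disagreement percolation [15] with a recursion over rectangles driven by crossing estimates, as Lubetzky and Sly did for the critical Ising model [16]. When interactions pass through connections, such recursions are hampered by long connections in the boundary condition; see [17]. We avoid these by recursing on random regions, outside which every edge can be treated as present.

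### 3.1 Forbidden patterns

There are $m=2n(n+1)$ edges, which we identify with their midpoints. Two edges are *neighbours* if they are sides of a common unit square. A set of edges is *linked* if it is connected under this relation, and the *clumps* of a set are its maximal linked subsets. We describe a configuration by its set $\eta$ of *absent* edges, and call $\eta$ *admissible* if $E$ holds.

**Lemma 3.1** *There is a family of non-empty linked sets such that $\eta$ is admissible exactly when it contains none of them.*

**Proof:** For each $(a,b)\in\mathcal D$ with $a\ne b$, take the minimal edge sets separating $a$ from $b$ in the grid. Each is dual to a simple cycle, which visits the outer face at most once. Deleting that visit leaves a path through unit squares, so the set is linked. For a pair $(a,a)$ take the set of edges at $a$. □

This is the only property of $E$ used in this section. For an edge set $S$, let $\pi_S$ be the law of $\eta$ under $\pi$ conditioned on $\eta\subseteq S$. It has two properties.

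**(P1)** Given the states of any other edges, an edge is absent with probability at most $q$. Indeed, given all other edges, this probability is $q$ or $0$.

**(P2)** Suppose that $A\subseteq Q$ has no neighbour in $S\setminus Q$. Given $\eta\cap Q=A$, the set $\eta\setminus Q$ has law $\pi_{S\setminus Q}$. Indeed, a linked subset of $\eta$ must lie in $A$ or in $\eta\setminus Q$.

A *Bernoulli subset* of $S$ contains each edge independently with probability $q$.

**Lemma 3.2** *Let $S_1,S_2\subseteq S$. We can couple $\eta_1\sim\pi_{S_1}$, $\eta_2\sim\pi_{S_2}$ and a Bernoulli subset $\xi$ of $S$ so that $\eta_1,\eta_2\subseteq\xi$, and $\eta_1,\eta_2$ agree on every clump of $\xi$ which misses $S_1\triangle S_2$.*

**Proof:** Reveal the edges one at a time, each with a fresh uniform variable $U$. Put the edge in $\xi$ if $U<q$. Put it in $\eta_i$ if $U$ is less than its conditional probability of absence under $\pi_{S_i}$, given the revealed part of $\eta_i$. The marginal laws are correct, and $\eta_i\subseteq\xi$ by (P1).

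Begin with $S_1\triangle S_2$, and then reveal neighbours of revealed edges of $\xi$ until none is left. If $Q$ is the set now revealed, then $\xi\cap Q$ is the union of the clumps of $\xi$ meeting $S_1\triangle S_2$. By (P2), the two conditional laws outside $Q$ are $\pi_{S_1\setminus Q}=\pi_{S_2\setminus Q}$. Hence the remaining steps give the same values to $\eta_1$ and $\eta_2$. □

Say that $\xi$ *crosses* a rectangle if a linked subset of $\xi$ inside the rectangle comes within distance 2 of both vertical sides. Linked sets correspond to connected sets of dual edges. The Russo–Seymour–Welsh theorem [12, Section 11.7] therefore gives absolute constants $c_0>0$ and $w_0\ge 100$ such that
$$\mathbb P(\xi\text{ does not cross }R)\ge c_0\tag{1}$$
whenever $\xi$ is a Bernoulli set, $w\ge w_0$, and $R$ has width $w/5$ and height at most $w$.

### 3.2 The recursion

Work in $L^2(\pi_S)$. The update $\Pi_e$ of an edge $e\in S$ is the conditional expectation given the other edges. Put
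$$\mathcal E_S(f)=\sum_{e\in S}\|f-\Pi_ef\|^2 .$$
Let $\Gamma(S)$ be the least constant such that $\|f\|\le\Gamma(S)\,\mathcal E_S(f)^{1/2}$ for all $f$ of mean zero.

We need two general facts. First, telescoping gives
$$\|f-P_1\cdots P_jf\|\le\sum_i\|f-P_if\|\tag{2}$$
for contractions $P_i$. In particular the kernel $T$ which updates every edge of $S$ once, in a fixed order, satisfies $\|f-Tf\|\le (m\,\mathcal E_S(f))^{1/2}$.

Secondly, suppose that a kernel $M$ preserves $\pi_S$, and that any two of its rows can be coupled to agree with probability at least $\delta$. Then
$$\|f-Mf\|\ge\tfrac{\delta}{2}\|f\|\qquad\text{for $f$ of mean zero.}\tag{3}$$
To see this, note that the reversible kernel $MM^*$ has the same coupling property. It contracts $\max f-\min f$ by the factor $1-\delta$, so its eigenvalues on mean-zero functions are at most $1-\delta$. Thus $M$ has norm at most $\sqrt{1-\delta}$ on those functions.

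**Lemma 3.3** *Let $S$ lie in a $w\times h$ rectangle, where $w\ge\max(h,w_0)$. Let $\Gamma'$ be the maximum of $\Gamma(S')$ over sets $S'$ lying in a $(4w/5)\times h$ rectangle. Then*
$$\Gamma(S)\le 2c_0^{-2}\,(\sqrt m+2\Gamma').$$

**Proof:** Cut the rectangle into five vertical strips of equal width. Let $D_L$ be the part of $S$ in the first strip, and let $A_L$ be the union of the clumps of $\eta$ meeting $D_L$. Let $S_L$ be what remains of $S$ after removing $D_L$, $A_L$ and the neighbours of $A_L$. Define $D_R,A_R,S_R$ likewise from the fifth strip.

By (P2), given $A_L$ the rest of $\eta$ has law $\pi_{S_L}$. Let $\Pi_L$ be the kernel which keeps $A_L$ and redraws the rest, and define $\Pi_R$ similarly. For $e\in S_L$, the update of $e$ under $\pi_{S_L}$ coincides with its update under $\pi_S$. Also $\Gamma(S_L)\le\Gamma'$, whatever $A_L$ may be. Hence
$$\|f-\Pi_Lf\|^2=\mathbb E\operatorname{Var}(f\mid A_L)\le\Gamma'^2\,\mathcal E_S(f),$$
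and the same holds for $\Pi_R$.

Now couple two runs of $M=T\,\Pi_L\Pi_R$ from arbitrary states.

1. Use the same coins in $T$. Both results lie in one Bernoulli set, namely the set of edges proposed to be absent. By (1), with probability at least $c_0$ this set does not cross the second strip. The two sets $S_L$ then differ only within the first two strips.

2. Perform $\Pi_L$ by applying Lemma 3.2 to these two sets, with a fresh $\xi$. With probability at least $c_0$, $\xi$ does not cross the fourth strip. The runs then agree on all clumps of $\xi$ meeting $D_R$, so they have the same $A_R$.

3. If they have the same $A_R$, then $\Pi_R$ can be coupled to give the same state.

Thus (3) holds with $\delta=c_0^2$, and (2) completes the proof. □

**Proof of Theorem 2.1:** If $S$ lies in a square of side $w_0$, then $|S|\le s_0$ for an absolute constant $s_0$. The kernel $T$ then leads to $\eta=\emptyset$ with probability at least $2^{-s_0}$, so $\Gamma(S)\le2^{s_0+1}\sqrt m$ by (3). Applying Lemma 3.3 to the longer side reaches this case in $O(\log n)$ steps. Hence $\Gamma(S)\le n^{O(1)}$ for every $S$. The chain $|S|^{-1}\sum_{e\in S}\Pi_e$ has non-negative spectrum and gap at least $1/(m\Gamma(S)^2)$. This proves the first assertion.

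A finite reversible chain with state space $\Omega$, absolute spectral gap at least $\gamma$ and least stationary probability $\pi_*$ can be turned into a perfect sampler with expected cost $O(\gamma^{-1}\log(|\Omega|/\pi_*))$ steps [18, Theorem 1]. (The chain is run until its error is exponentially small, and a brute-force correction is made with exponentially small probability.) Here $|\Omega|\le2^m$ and $\pi_*\ge q^m$, and each step is a connectivity test. So every $\pi_S$ can be sampled perfectly in expected polynomial time.

Finally let $Z(S)$ be the probability that a Bernoulli subset of $S$ is admissible. For $e\in S$,
$$p\,Z(S\setminus\{e\})/Z(S)=\pi_S(e\notin\eta)\ge 1/2 .$$
Each such ratio can be estimated by sampling, to relative error $\varepsilon/(4m)$. A product of $m$ ratios leads from $Z(\emptyset)=1$ to $\mathbb P(E)$. □

## 4 CFTP for the disc model

A disc can straddle a chain of other discs and affect both sides of it, so the argument for (P2) is not available. Instead we adapt the *perpetuation* of Kendall and Thönnes [3], in which a grain outlives its death time if the data require it. Coalescence is certified by the absence of a path in a space-time percolation, in the spirit of [19]. Fix $\lambda>\lambda_c$ and suppose that $\mathcal C$ is $L$-separated, with $L\ge20$. In this section diameters refer to the supremum norm.

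### 4.1 Sweeps and barriers

Given a germ pattern $Y\in E$ and a fresh Poisson pattern $X$ on $W^+$, a *sweep* replaces $Y$ by $X$ from left to right, sparing those old germs which are needed.

```
Sweep(Y, X):
    for u in X ∪ Y, in lexicographic order
        if u ∈ X then
            Y ← Y ∪ {u}
        else if Y \ {u} ∈ E then
            Y ← Y \ {u}
    return Y
```

**Lemma 4.1** *A sweep preserves $\pi$.*

**Proof:** Cut $W^+$ into $M$ equal vertical strips. For each strip in turn, replace the points of $Y$ there by those of $X$, provided that the result lies in $E$. Each replacement is a Metropolis step, reversible with respect to $\pi$. If no strip contains two points of $X\cup Y$, the outcome is `Sweep(Y, X)`. The probability of this tends to 1 as $M\to\infty$. □

The *vacant set* of a pattern is $W\setminus\Xi$. A *barrier* is a connected set $V\subseteq W$ which, for some $(a,b)\in\mathcal D$, meets every path in $W$ from $a$ to $b$.

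**Lemma 4.2** *A pattern violates $E$ exactly when its vacant set contains a barrier. A barrier of diameter $d$ lies in $z+[-d,d]^2$ for some $z\in\mathcal C$.*

**Proof:** A vacant barrier clearly violates $E$. Conversely suppose that $a\not\leftrightarrow b$. If either point is vacant, it is itself a barrier. Otherwise consider the points of $W$ at distance exactly $\varepsilon$ from the component of $a$ in $\Xi$. For small $\varepsilon$ they form a closed vacant set separating $a$ from $b$. If a closed set separates two points of a square, then so does one of its components (the Phragmén–Brouwer property [20, Chapter II]). This component is a barrier.

The second assertion is trivial if $d=n$. If $d<n$, the complement in $W$ of the closed bounding rectangle of $V$ is path-connected. So $a$ or $b$ lies in that rectangle. □

### 4.2 The algorithm

Let $X^t$, $t\le0$, be independent Poisson patterns on $W^+$, and let sweep $t$ use $X^t$. The *hybrid* $H^t_s$ consists of the points of $X^t$ with abscissa less than $s$ and those of $X^{t-1}$ with abscissa greater than $s$.

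For $z\in\mathcal C$ and $j\ge0$ put
$$\rho_j=2^jL/10,\qquad S(z,j)=z+[-\rho_j,\rho_j]^2,\qquad Q(z,j)=z+[-\rho_j-1,\rho_j+1]^2 .$$
The triple $(t,z,j)$ is a *node*, with time $t$, level $j$ and square $Q(z,j)$. It is *bad* if, for some $s$, the vacant set of $H^t_s$ contains

- a barrier inside $S(z,0)$, in the case $j=0$;
- a connected subset of $S(z,j)$ of diameter exceeding $\rho_j/2$, in the case $j\ge1$.

Badness depends only on the points of $X^t$ and $X^{t-1}$ in $Q(z,j)$. Two nodes are *adjacent* if their times differ by at most 1 and their squares meet. We call $T$ *successful* if no path of bad nodes with times in $[-T,0]$ joins time $-T$ to time 0.

**Lemma 4.3** *If $T$ is successful, the result of sweeps $-T-1,\dots,0$ does not depend on the initial pattern in $E$.*

**Proof:** Suppose that sweep $t\ge-T$ spares an old germ $u$ with abscissa $s$. The current pattern without $u$ then has a vacant barrier $V$, which must meet the disc of $u$. That pattern contains $H^t_s$, so $V$ is vacant for $H^t_s$ too. By Lemma 4.2, choosing $j$ least with $\rho_j\ge\operatorname{diam}V$, there is a bad node $(t,z,j)$ with
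$$V\subseteq S(z,j),\qquad u\in Q(z,j).\tag{4}$$

Call a bad node *infected* if a path of bad nodes with times in $[-T,0]$ joins it to time $-T$. We claim that after sweep $t\ge -T$, two runs differ only inside the squares of infected nodes of time $t$. For $t=-T$ this follows from (4), since both patterns consist of $X^{-T}$ and spared germs.

Suppose that the claim holds at $t-1$ and fails at $t$. Let $u$ be the first germ which survives sweep $t$ in just one run and lies in no infected square of time $t$. The node given by (4) for that run is bad but not infected. Its square therefore misses all infected squares of times $t-1$ and $t$. So the runs agree in $Q(z,j)$ just before $u$ is treated. Hence the other run also contains $u$, and removing $u$ there would also leave $V$ vacant. Both runs spare $u$, which is a contradiction.

No node of time 0 is infected, so the lemma follows. □

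**Algorithm 4.4**

```
CFTP-Connected(λ, L, n, C, D):
    T ← 1
    repeat
        T ← 2T
        draw those of X^(-T-1), ..., X^0 not yet drawn
    until T is successful
    Y ← a fixed grid of germs whose discs cover W
    for t = -T-1 to 0
        Y ← Sweep(Y, X^t)
    return Y
```

### 4.3 Properties of the algorithm

Constants in this subsection depend only on $\lambda$, and in particular not on $L$.

**Lemma 4.5** *There is $\theta>0$ such that a node of level 0 is bad with probability at most $1-\theta$. A node of level $j\ge1$ is bad with probability at most $Ke^{-c\rho_j}$.*

**Proof:** For $\rho\ge1$, let $A(\rho)$ be the event that $z+[-\rho,\rho]^2$ contains a vacant connected set of diameter exceeding $\rho/2$. For $\lambda>\lambda_c$, the probability of a vacant path from the origin to distance $r$ decays exponentially in $r$ [21, Theorem 1.2(ii)]. By Harris–FKG the same holds for paths starting anywhere in a unit square. Summing over squares gives $\mathbb P(A(\rho))\le Ke^{-c\rho}$ for a Poisson pattern.

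Let $A^*(\rho)$ be the event that $A(\rho)$ holds for some hybrid $H^t_s$. Cover the relevant values of $s$ by $O(\rho^2)$ intervals $[a,a+1/\rho]$. If $A(\rho)$ holds for some $s$ in this interval, then it holds for the Poisson pattern $H^t_a$ with the strip over the interval emptied. The relevant part of the strip has area at most 4. It is therefore empty anyway with probability at least $e^{-4\lambda}$, independently of the rest. Consequently
$$\mathbb P(A^*(\rho))\le O(\rho^2)\,e^{4\lambda}\,\mathbb P(A(\rho))\le Ke^{-c\rho},$$
which settles the levels $j\ge1$.

Choose $i_0$ with $\sum_{i>i_0}Ke^{-c2^i}\le1/2$. A barrier of diameter $d$ inside $S(z,0)$ lies in $z+[-d,d]^2$, because the point supplied by Lemma 4.2 is within $3\rho_0<L$ of $z$. Hence $(t,z,0)$ is not bad if both of the following increasing events occur:

- no $A^*(2^i)$ with $i>i_0$ holds;
- every hybrid covers $W\cap(z+[-2^{i_0},2^{i_0}]^2)$.

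The second event holds if $X^t$ and $X^{t-1}$ each have a germ in every nearby cell of the grid of mesh $1/4$. For then each point is covered by a germ of $X^t$ on its left and by a germ of $X^{t-1}$ on its right. So its probability is bounded below, and Harris–FKG gives $\theta$. □

**Lemma 4.6** *If $L$ is large enough, there is $\beta>1$ with $\mathbb P(T\text{ is not successful})\le Kk\beta^{-T}$.*

**Proof:** Consider a shortest path of bad nodes from time $-T$ to time 0. It has more than $T$ nodes, and only consecutive ones are adjacent. For a fixed path with this property, the odd-numbered nodes are independent, and so are the even-numbered ones. It is therefore bad with probability at most $\prod_i\mathbb P(\text{node }i\text{ is bad})^{1/2}$.

Choose $\beta>1$ with $a_0=\beta\sqrt{1-\theta}<1$, and put $a_j=\beta(Ke^{-c\rho_j})^{1/2}$ for $j\ge1$. Give weight $a_j$ to nodes of level $j$, and give a path the product of the weights of its nodes. It suffices to show that self-avoiding paths starting at time $-T$ have total weight $O(k)$.

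Split a path into *pieces*: single nodes of positive level, and maximal runs of level 0. Adjacent nodes of level 0 have the same $z$, so a run moves monotonically in time. The runs with a given first node thus have total weight at most $2a_0/(1-a_0)$.

By separation, a node of level $j$ has at most $K_14^{j+j'}$ neighbours of level $j'$, with $K_1\ge 1$ absolute. We may therefore pay for all transitions by charging $K_116^j$ to each piece of level $j$. A run then contributes at most $R=2K_1a_0/(1-a_0)$, and a piece of positive level at most $\varepsilon=K_1\sum_{j\ge1}16^ja_j$. No two runs are consecutive, so the total weight is at most
$$k(1+R)\sum_{i\ge0}\big(\varepsilon(1+R)\big)^i .$$
As $L\to\infty$ we have $\varepsilon\to0$, while $R$ stays fixed. □

**Proof of Theorem 2.2:** The algorithm terminates almost surely by Lemma 4.6. Fix a power $T\ge2$ of 2, and run sweeps $-T-1,\dots,0$ from an independent sample of $\pi$. The result has law $\pi$ by Lemma 4.1. By Lemma 4.3 it equals the algorithm's output whenever the algorithm stops at or before $T$. Letting $T\to\infty$ shows that the output has law $\pi$.

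Lemma 4.6 also bounds the expected number of sweeps. The number of distinct hybrids is linear in the number of germs, and nodes with $j\ge1$ and $\rho_j\ge2n$ are never bad. Badness can be read from an arrangement of circles and lines. So the work is polynomial in $n$, the final $T$ and the number of germs drawn, and all moments of these are polynomial in $n$. □

## 5 Hardness below the threshold

Below criticality long connections are exponentially expensive, so a conditional sample contains an almost shortest network joining the data. We encode a hard problem in such networks, using rows of conditioning points as wires. This device goes back to Garey, Graham and Johnson [22]; Bartlmae [23] uses cables leaving gadgets radially, much as we do. Two further difficulties arise here. Length is measured in a norm which is not explicitly known, and the wires are themselves random and far more expensive than the network of interest.

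Constants in this section depend only on the model and on $L$. The finitely many choices that depend on them are built into the reduction.

### 5.1 The cost of a connection

A *chain* is a sequence of distinct grains, each meeting the next. Consecutive germs are within distance 2. For $x,y\in\mathbb Z^2$ write $x\rightsquigarrow y$ if $|x-y|\le10$, or if some chain has its first germ within distance 5 of $x$ and its last within distance 5 of $y$.

**Lemma 5.1** *For either subcritical model on the whole plane there is a norm $\|\cdot\|$, invariant under the symmetries of the square, such that*
$$\mathbb P(x\rightsquigarrow y)\le Ke^{-\|x-y\|},\qquad \mathbb P(x\leftrightarrow y)\ge \frac{c\,e^{-\|x-y\|}}{1+|x-y|}.$$

**Proof:** Harris–FKG gives $\mathbb P(x\rightsquigarrow y)\le K\,\mathbb P(x\leftrightarrow y)$. For segments, Campanino and Ioffe [24] show that $\mathbb P(0\leftrightarrow x)$ is within constant factors of $|x|^{-1/2}e^{-\|x\|}$, for all $x\neq0$ and such a norm. This suffices.

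For discs let $\tau(r)$ be the connection probability at distance $r$. Harris–FKG gives $\tau(r+s)\ge\tau(r)\tau(s)$, and also $\tau(r')\le K\tau(r)$ for $|r-r'|\le10$. Hence $-r^{-1}\log\tau(r)$ tends to a finite limit $\mu$, and $\tau(r)\le e^{-\mu r}$. Subcritical exponential decay [13, 25] gives $\mu>0$. Take $\|x\|=\mu|x|$.

Let $r\ge1$, and consider a chain joining two given points at distance $M(r+4)+2$. Cut it into consecutive pieces, each ending at the first germ at distance at least $r$ from its own first germ. There are at least $M$ complete pieces. Round their last germs to $\mathbb Z^2$. Each rounded point has $O(r)$ possible positions given its predecessor, so BK gives
$$\tau\big(M(r+4)+2\big)\le\big(Kr\,\tau(r)\big)^M .$$
Letting $M\to\infty$ yields $e^{-\mu(r+4)}\le Kr\,\tau(r)$. □

### 5.2 Junctions

A *network* is a connected finite union of line segments, with length measured in $\|\cdot\|$. For a given square, let $\sigma_j$ be the least length of a network containing $j$ of its vertices. Then $\sigma_2$ is the length of a side, and $\sigma_3\le2\sigma_2$.

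**Lemma 5.2** *We have $\sigma_4/3<\sigma_3/2$ either for the square with vertices $(\pm1,\pm1)$ or for the square with vertices $(\pm1,0),(0,\pm1)$.*

**Proof:** Scale so that $\|(1,0)\|=1$, and put $s=\|(1,1)\|$. Rotation through $45^\circ$ with rescaling exchanges the squares and replaces $s$ by $2/s$. So we may assume $s\ge\sqrt2$. Put $g(x)=\|(x,1)\|\ge1$. A shortest network on three vertices is a star, possibly degenerate. By convexity its centre may be taken on the axis of symmetry, between the origin and the middle vertex.

Suppose first that $g(x)\ge1+x/2$ on $[0,1]$. For the second square,
$$\sigma_3=\min_{0\le x\le1}\{1-x+2g(x)\}\ge3 ,$$
while $\sigma_4\le4$. This proves the lemma in this case.

Otherwise use the first square. Branch points at $(\pm(1-x),0)$ give
$$\sigma_4\le2-2x+4g(x),\qquad 0\le x\le1,\tag{5}$$
so $\sigma_4<6$. Write $\sigma_3=4-\delta$ with $\delta\ge0$. We are done if $\delta=0$. If $\delta>0$, the optimal centre is $(t,t)$ with $0\le t<1$. Setting $x=(1-t)/(1+t)\in(0,1]$, we find
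$$(4-\delta)(1+x)=2sx+4g(x).\tag{6}$$
Since $g\ge1$ and $s>4/3$, this gives $\delta/2\le(2-s)x<(2s-2)x$. Substituting (6) into (5),
$$\sigma_4\le6-\delta-\delta x-(2s-2)x<6-\tfrac32\delta=\tfrac32\sigma_3 .\qquad\square$$

Fix such a square. A *four-way junction* consists of the rays $\{tv:t\ge1\}$ through its vertices $v$. In coordinates parallel to the sides of the square, the norm increases with the absolute value of each coordinate. Truncating both coordinates to the square therefore increases no length, and it sends each ray to its tip. So a network meeting $j$ of the rays has length at least $\sigma_j$.

Choose a rational $\ell>0$ such that $w=\|(2\ell,0)\|$ lies strictly between $\sigma_4/3$ and $\sigma_3/2$. A *two-way junction* consists of the rays $\{\pm(t,0):t\ge\ell\}$, which are at distance $w$. We have
$$\sigma_2>w,\qquad\sigma_3>2w,\qquad\sigma_4=3w-\gamma\quad\text{with }\gamma>0.\tag{7}$$

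### 5.3 Wires

Finding a maximum independent set in a connected planar graph $G$ of maximum degree at most 3 is NP-hard [26]. Subdivide every edge twice to obtain $G'$. This raises the independence number by the number of edges of $G$. Let $\alpha$ be the independence number of $G'$.

Thicken a plane drawing of $G'$ into an arrangement of topological quadrilaterals, one per vertex. Two quadrilaterals share a side exactly when their vertices are adjacent, and each subdividing vertex uses two opposite sides. Let $r$ be the total number of corners.

Two members of an independent set $I$ can share a corner only if both are attached to the quadrilateral of one vertex of $G$. At most three sides of that quadrilateral carry attachments, so these contacts form no cycle. Hence merging the four corners of each member of $I$ leaves $r-3|I|$ classes of corners. Merging the ends of $r-1-3|I|$ suitable sides then leaves one class.

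Form the planar graph which joins a node for each side, and a node for each quadrilateral, to its corners. Replace each corner by a tree of maximum degree 3, preserving planarity. All degrees are now at most 4, so an orthogonal grid drawing of polynomial size can be found in polynomial time [27]. Magnify it by a large constant. Replace the neighbourhood of each side node by a two-way junction, and that of each quadrilateral node by a four-way junction, bending the incoming lines onto the rays. This leaves $r$ disjoint connected polygonal *wires*, one for each corner.

The rays of a junction diverge. So, with enough magnification, we can surround the junctions by disjoint discs with the following properties.

- Inside each disc the wires coincide with the rays, which belong to distinct wires.
- Two points of distinct wires at $\|\cdot\|$-distance less than $8w$ lie in the same disc.

**Lemma 5.3** *A network meeting $j\ge2$ given wires has length at least $w(j-1)$, unless these are the four wires of one quadrilateral. In that case its length is at least $3w-\gamma$.*

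**Proof:** Choose a point of the network on each of the $j$ wires, and group together points lying in the same disc. Each group has at most four points, and distinct groups are at distance at least $8w$. If there is one group, apply (7) or the definition of a two-way junction. If there are $g\ge2$ groups, their open $4w$-neighbourhoods are disjoint, and each contains length at least $4w$. The total is then at least $4wg\ge wj$. □

### 5.4 The conditional model

Magnify the wires by a large integer $N\ge r^2$. Along wire $v$ choose an $L$-separated set $\mathcal C_v$ of lattice points, within bounded Hausdorff distance of the wire. Call two points of $\mathcal C_v$ a *link* if their distance is below a constant, chosen so that the links connect $\mathcal C_v$. Put $\mathcal C=\bigcup_v\mathcal C_v$. Place $\mathcal C$ in a window of side $n=N^{O(1)}$, at distance at least $N^2$ from the boundary.

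Let $E_v$ be the event that all of $\mathcal C_v$ is connected, and put
$$P_0=\prod_v\mathbb P(E_v),\qquad\Lambda(a)=w(r-1)-\gamma a .$$

**Lemma 5.4** $\ \mathbb P(E)\ge P_0\exp\big(-N\Lambda(\alpha)-O(r\log N)\big)$.

**Proof:** Place a shortest network on the four tips of each junction belonging to a maximum independent set. Bridge $r-1-3\alpha$ two-way junctions so that all wires become joined. This uses $O(r)$ line segments, of total length $N\Lambda(\alpha)$. Move their ends by $O(1)$ to lattice points, taking points of $\mathcal C$ at the tips.

Then $E$ holds if every $E_v$ holds and the ends of every line segment are connected. Apply Harris–FKG and Lemma 5.1. Restricting these connections to $W$ costs at most a factor 2 each, because each has probability $e^{-O(N)}$, whereas reaching the boundary has probability at most $e^{-cN^2}$. □

For the upper bound we must recover the same factor $P_0$. Let $h=\lceil B_1\log N\rceil$, with $B_1$ a large constant, and let $J=\lceil\log_2k\rceil+2$. Measure distances from $\mathcal C$ in the supremum norm, and let $U_i$ be the set of points within distance $ih$ of $\mathcal C$. Since $Jh=O(\log^2N)$, the set $U=U_J$ splits into widely separated parts $U^v$, one for each wire. A grain is said to be *in* a set if its germ is.

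Let $F$ be the event that every point of $\mathcal C$ is covered by the first grain of a chain in $U$ which ends at distance more than $Jh-2$ from $\mathcal C$. Then $E\subseteq F$, and $F$ depends only on the grains in $U$.

**Lemma 5.5** *If $B_1$ is large enough, then $\mathbb P(F)\le P_0$ for all large $N$.*

**Proof:** Among the clusters formed by the grains in $U_i$, let $\kappa_i$ count those covering a point of $\mathcal C$. On $F$ we have $1\le\kappa_i\le k$ for $1\le i\le J$. So there is $1\le i<J$ with $\kappa_{i+1}\ge\kappa_i/2$.

On $F$, each of the $\kappa_{i+1}$ clusters contains a chain in $U_{i+1}\setminus U_i$ whose end germs are at distance at least $h-4$. These chains are disjoint. By Lemma 5.1, one such chain exists with probability at most $\varepsilon=N^{O(1)}e^{-ch}$. By BK, at least $j/2$ disjoint ones exist with probability at most $\varepsilon^{j/2}$. This event is independent of the grains in $U_i$.

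For a set $\mathcal L$ of links, let $G_{\mathcal L}$ be the increasing event that each $\mathcal C_v$ is connected by the grains in $U$ together with the links of $\mathcal L$. If $\mathcal C$ is covered and $\kappa_i=j$, then $G_{\mathcal L}$ holds for some set of at most $j$ links: add links one at a time, each merging two clusters. The ends of a link are connected by grains in $U$ with probability at least some constant $b>0$. Harris–FKG and the independence of the parts $U^v$ give
$$b^{\,j}\,\mathbb P(G_{\mathcal L})\le\mathbb P(\text{each }\mathcal C_v\text{ is connected by grains in }U^v)\le P_0 .$$
There are at most $(k^2+1)^j$ choices of $\mathcal L$. Therefore
$$\mathbb P(F)\le P_0\,J\sum_{j\ge1}\big((k^2+1)\,b^{-1}\sqrt\varepsilon\,\big)^j ,$$
which is at most $P_0$ when $B_1$ is large. □

**Lemma 5.6** *From any configuration in $E$ one can compute in polynomial time an independent set $I$ of $G'$, in such a way that for every $a$*
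$$\mathbb P(E,\ |I|\le a)\le P_0\exp\big(-N\Lambda(a)+O(r\log^2N)\big).$$

**Proof:** In the intersection graph of the grains, merge all grains in $U^v$ into one vertex $v$, for each wire. On $E$ these $r$ vertices are connected. Compute a minimal tree containing them, and split it at these vertices into subtrees having them as leaves. If the subtrees have $j_1,j_2,\dots$ leaves, then $\sum_i(j_i-1)=r-1$.

Let $I$ consist of the quadrilaterals whose four corners are exactly the leaves of a subtree. Two subtrees share at most one leaf, whereas adjacent quadrilaterals share two corners. So $I$ is independent.

Cutting the subtrees at their branch vertices gives at most $2r$ paths. Represent each end of a path by the lattice point nearest to its germ. At a leaf $v$, use a grain in $U^v$ which realises the last edge. We obtain pairs $(x_i,y_i)$ such that the events $x_i\rightsquigarrow y_i$ occur disjointly. Their witnesses are the interior grains of the paths, and these lie outside $U$.

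For each subtree, the line segments $[x_i,y_i]$ form a network. It can be extended to the wire of each leaf at cost $O(\log^2N)$ per leaf. Lemma 5.3 then gives
$$\sum_i\|x_i-y_i\|\ge N\Lambda(|I|)-O(r\log^2N).$$

There are $N^{O(r)}$ possible lists of pairs. By BK and Lemma 5.1, the probability that grains outside $U$ realise some list of total length at least $N\Lambda(a)-O(r\log^2N)$ is at most $\exp(-N\Lambda(a)+O(r\log^2N))$. This event is independent of $F$, so Lemma 5.5 completes the proof. □

**Proof of Theorem 2.3:** Take $N=r^2$; we may assume that $r$ is large.

(a) Lemma 5.4, and Lemma 5.6 with $a=\alpha-1$, give
$$\pi(|I|<\alpha)\le\exp\big(-\gamma N+O(r\log^2N)\big)\longrightarrow0 .$$
For discs we have $\mathbb P(E)\ge e^{-O(n^2)}$. Hence, with $\pi$-probability tending to 1, there are polynomially many germs, and $n^3$ binary places determine their intersection graph and which of them lie in each $U^v$.

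A sampler as in (a) therefore finds a maximum independent set with probability at least $1/2-o(1)$. We can stop it after polynomially many steps and check its answer for independence. Thus $\mathrm{NP}=\mathrm{RP}$.

(b) Lemma 5.4, and Lemma 5.6 with $a=\alpha$, give
$$N^{-1}\log\big(P_0/\mathbb P(E)\big)=w(r-1)-\gamma\alpha+O(rN^{-1}\log^2N).$$
Each $\mathbb P(E_v)$ is an instance of the same problem. So an estimator as in (b), amplified by taking medians, determines $w(r-1)-\gamma\alpha$ to within $o(1)$.

Apply the same procedure, with the same $N$, to the graphs consisting of one vertex and of one edge. This determines $3w-\gamma$ and $9w-2\gamma$, and hence $w$ and $\gamma$, to within $O(N^{-1}\log^2N)=o(1/r)$. We can therefore recover $\alpha$. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. □

## 6 Conclusions

For the segment model with connection constraints the classification is complete. If $\mathrm{NP}\ne\mathrm{RP}$ and $p$ is rational, perfect simulation in expected polynomial time is possible exactly when $p\ge1/2$. The same holds for approximating the reliability of the square grid with arbitrary terminals. For discs with sufficiently separated data, the change occurs at $\lambda_c$. So the difficulty which Kendall and Thönnes anticipated is real throughout the subcritical phase, while their idea of perpetuation succeeds for such data throughout the supercritical phase.

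Several questions remain open. The exponent in Theorem 2.1 is large, and that sampler relies on the gap bound where CFTP would supply its own certificate. For discs we have not treated $\lambda=\lambda_c$, or crowded data at $\lambda>\lambda_c$. Both algorithms use planarity, and neither allows data stating that two points are *not* connected.
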